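# Regeneration rates, convergence rates and a sharp reversibility threshold for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roberts and Tweedie bounded the tail of the regeneration time of a Markov chain using a minorisation $P(x,\cdot)\ge\varepsilon\varphi(\cdot)$, $x\in C$, and a drift condition $PV\le\lambda V+b\mathbb 1_C$. We ask when their exponent is also, up to a constant factor, an exponent of convergence to stationarity. Consider chains with $\varphi(C)=1$ for which the Hellinger affinity between one stationary step and its time reversal is at least $a$. For fixed $\lambda$, $a$ and $\varepsilon\le\frac12$, we show that as $b\to\infty$ the worst convergence exponent has the Roberts–Tweedie order $1/\log b$ if and only if $a>\lambda$. The order is $1/\log^2b$ if $0<a\le\lambda$, and $1/\log^3b$ if $a=0$. These are cases of one estimate, which is uniform in $a$ and as $\lambda\to1$ provided $b\ge3/(1-\lambda)$. The convergence bounds are explicit and need no bivariate drift condition. Zero-modified random walks show that the threshold is sharp.

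*Keywords:* Regeneration times; Geometric ergodicity; Non-reversible chains; Hellinger affinity; Computable bounds

## 1. Introduction

Drift and minorisation conditions give good control of the time that a Markov chain takes to regenerate. They give much weaker control of the time it takes to converge, since successive regenerations may be almost evenly spaced. Reversibility is known to remove most of this loss. In this paper we find how much reversibility is needed, and what can be achieved with less.

Section 2 reduces the problem to a bound on the characteristic function of the regeneration time. Section 3 gives inequalities for a numerical measure of reversibility, and Section 4 turns these into convergence bounds. In Section 5 we construct chains which match those bounds.

Let $\{X_n\}$ be a Markov chain with transition law $P$ on a countably generated state space $\mathsf X$. We assume throughout that for some set $C$, probability measure $\varphi$ and function $V:\mathsf X\to[1,\infty)$,

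$$P(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C,\tag{1}$$

$$PV\le\lambda V+b\mathbb 1_C,\tag{2}$$

where $0<\varepsilon<1$, $0<\lambda<1$ and $b<\infty$. The chain then has a unique stationary law $\pi$ (Meyn and Tweedie, 1993). Write $\|\cdot\|$ for total variation distance, taken as a supremum over sets. The *convergence exponent* $\gamma(P)$ is the supremum of those $r$ for which $\|P^n(x,\cdot)-\pi\|=O(e^{-rn})$ for every $x$.

By Eq. (1), each step from $C$ can be drawn from $\varphi$ with probability $\varepsilon$ (Nummelin, 1984). The *regeneration time* $T$ is the first $n\ge1$ at which $X_n$ is drawn in this way. When $V=1$ on $C$ and $b\ge\varepsilon$, Roberts and Tweedie (1999, Theorem 2.3) show that $\mathsf E_x[\beta^T]<\infty$ for $0<\beta<\beta_{RT}$, where

$$\log\beta_{RT}=\frac{\log\lambda\,\log(1-\varepsilon)}{\log[(\lambda+b-\varepsilon)/\lambda]-\log(1-\varepsilon)}.\tag{3}$$

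To bound $\gamma(P)$ they follow Rosenthal (1995) and couple two copies of the chain. This needs a bivariate drift function, and their construction of one requires $V$ to be at least of order $b/(1-\lambda)$ outside $C$. The requirement fails for several of their random walk examples, and they leave open how such cases are best handled.

The renewal methods of Meyn and Tweedie (1994), Baxendale (2005) and Bednorz (2013) need only $\varphi(C)>0$ in addition to Eqs. (1) and (2). However, Baxendale (2005, Section 3.1) shows that $\gamma(P)$ can then be as small as the cube of the regeneration exponent. The full exponent $\log\beta_{RT}$ is known to apply to stochastically monotone chains with $C$ at the bottom of the space (Roberts and Tweedie, 2000), and to reversible chains with non-negative spectrum (Baxendale, 2005; Jerison, 2019). In the latter class it is nearly optimal (Qin and Hobert, 2021). Baxendale also treats general reversible chains. The reversible results require exact detailed balance, and the non-reversible extension of Taghvaei and Mehta (2022) assumes drift and minorisation for the reversed chain as well.

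We measure reversibility by the coefficient

$$a(P)=\iint\sqrt{\pi(dx)P(x,dy)\;\pi(dy)P(y,dx)},\tag{4}$$

the Hellinger affinity between the stationary laws of $(X_0,X_1)$ and $(X_1,X_0)$. It lies in $[0,1]$, and equals $1$ exactly when $P$ is reversible.

Let $\gamma^*=\gamma^*(\lambda,b,\varepsilon,a)$ be the infimum of $\gamma(P)$ over chains satisfying Eqs. (1) and (2) with $\varphi(C)=1$, $V=1$ on $C$ and $a(P)\ge a$. This is the best exponent that any bound using these data can give. Fix $0<\varepsilon\le\frac12$ and $0<\lambda_0<1$, and let $\asymp$ and $\lesssim$ hide constants depending only on $\varepsilon$ and $\lambda_0$. Our main result, Theorem 5.2, is that in the range

$$\lambda_0\le\lambda<1,\qquad b\ge3/(1-\lambda),\qquad0\le a\le1\tag{5}$$

we have

$$\gamma^*\asymp\frac{\eta^2}{L}+\frac{a_0^2}{(1-a_0^2)L^2}+\frac1{L^3},\tag{6}$$

where

$$L=\frac{\log b}{1-\lambda},\qquad\eta=\frac{(a-\lambda)_+}{1-\lambda},\qquad a_0=a\wedge\lambda.$$

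In the same range $\log\beta_{RT}\asymp1/L$. Thus exact reversibility can be weakened, for example to $a(P)\ge(1+\lambda)/2$, at the cost of only a constant factor in the exponent. It cannot be weakened to $a(P)\ge\lambda$, where a factor $\log b$ is lost. The end points $a=0$ and $a=1$ of Eq. (6) are essentially contained in the papers cited above. To our knowledge the threshold and the behaviour between the end points are new.

## 2. From regeneration times to convergence rates

Put $s=\varepsilon\mathbb 1_C$ and $Q(x,\cdot)=P(x,\cdot)-s(x)\varphi(\cdot)$, so that $\mathsf P_\nu[X_n\in A,\,T>n]=\nu Q^n(A)$ for any initial law $\nu$. Write

$$\mu=\mathsf E_\varphi[T],\qquad t_n=\mathsf P_\varphi[T>n],\qquad\alpha=\mathsf P_\varphi[T=1]=\varepsilon\varphi(C).$$

We use the standard facts (Nummelin, 1984; Meyn and Tweedie, 1993) that

$$\pi=\frac1\mu\sum_{n\ge0}\varphi Q^n,\qquad\pi(s)=\frac1\mu,\qquad\mathsf P_\pi[T=n+1]=\frac{t_n}\mu,\qquad1\le\pi(V)\le\frac b{1-\lambda}.\tag{7}$$

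Our bounds are stated in terms of $\ell=\log\lambda^{-1}$ and

$$N=\frac1\ell\log\frac{eb}{1-\lambda},\qquad G=\frac1{\varepsilon\ell}\log\Big(1+\frac b\lambda\Big),\qquad H=N+G.\tag{8}$$

Here $H$ is a slight variant of the bound on $\mathsf E_\pi[T]$ which Roberts and Tweedie (1999) use for ergodic averages.

Since $V\ge1$, Eq. (2) gives $PV\le Ve^{-\ell(1-Gs)}$. By Jensen's inequality, $W=\ell^{-1}\log V$ satisfies

$$PW\le W-1+Gs,\qquad\pi(W)\le N.\tag{9}$$

Integrating against $\pi$ shows that $1\le\mu\le G$.

The first result is a convenient form of the tail bounds of Roberts and Tweedie (1999) and Jerison (2019).

**Theorem 2.1.** *For all $n\ge0$,*

$$\mathsf P_\pi[T>n]\le e^{-(n-N)/H},\tag{10}$$

*and for $0<r\le1/(20H)$,*

$$\mathsf E_\pi[e^{rT}]\le\tfrac98,\qquad\mathsf E_x[e^{rT}]\le\tfrac98V(x)^{r/\ell}.\tag{11}$$

**Proof.** Let $\phi=1/(\ell H)$. Since $N\ge1/\ell$ we have $1-\phi\ge G/H$. By Hölder's inequality,

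$$QV^\phi\le(1-s)^{1-\phi}(PV)^\phi\le e^{-Gs/H}e^{-(1-Gs)/H}V^\phi=e^{-1/H}V^\phi.$$

Hence $\mathsf P_\nu[T>n]\le e^{-(n-n_\nu)/H}$, where $n_\nu=\ell^{-1}\log\nu(V)$. As $n_\pi\le N$, this gives Eq. (10).

It also shows that $T$ is stochastically smaller than $1+n_\nu+H\xi$, with $\xi$ a standard exponential variable. Thus $\mathsf E_\nu[e^{rT}]\le e^{r(1+n_\nu)}/(1-rH)$. Now use $1+n_\pi\le H$ and $\frac{20}{19}e^{1/20}<\frac98$. □

Let $F(z)=\mathsf E_\varphi[z^T]$, and for $|z|=1$ put

$$\omega=|1-z|,\qquad\Delta=|1-F(z)|/\mu.$$

We call such a point $z$ *$r$-resonant* if

$$\Delta<\min\{\omega/4,\;2r\}.\tag{12}$$

Convergence at a given small rate can only be obstructed by resonant points. To show this we pass from the unit circle to a larger disc, as in Baxendale (2005) and Bednorz (2013).

**Theorem 2.2.** *If $0<r\le1/(20H)$ and no point is $r$-resonant, then for all $x$ and $n$,*

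$$\|P^n(x,\cdot)-\pi\|\le12\,r^{-1}V(x)^{r/\ell}e^{-rn}.$$

**Proof.** The function $B(w)=\mathsf E_\pi[w^{T-1}]=\sum_nt_nw^n/\mu$ is analytic for $|w|<e^{1/H}$, and $1-F(w)=\mu(1-w)B(w)$. It has no zeros in $|w|<1$, since $|F|<1$ there.

Let $1\le|w|\le e^r$ and $z=w/|w|$. The coefficients of $B$ and $F$ are non-negative, so Eq. (11) gives

$$|B(w)-B(z)|\le B(e^r)-1\le\tfrac18,\qquad|F(w)-F(z)|/\mu\le(e^r-1)B(e^r)\le\tfrac98r.$$

As $z$ is not resonant, either $|B(z)|\ge\frac14$ or $|1-F(z)|/\mu\ge2r$. Hence either $|B(w)|\ge\frac18$ or $|(1-w)B(w)|\ge\frac78r$. It follows that $B$ has no zeros in $|w|\le e^r$, and that $|(1-w)B(w)|\ge r/8$ when $|w|=e^r$.

Let $u_n$ be the renewal sequence with generating function $1/(1-F)$. Since $B(1)=1$, the function

$$\sum_{n\ge0}(\mu u_n-1)w^n=\frac1{(1-w)B(w)}-\frac1{1-w}$$

extends analytically to $|w|\le e^r$, and it is bounded by $9/r$ on the boundary. Cauchy's estimate gives $|\mu u_n-1|\le9r^{-1}e^{-rn}$. This remains true for $n<0$ if we set $u_n=0$ there.

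Decomposing over the first and last regenerations, we have $P^n(x,A)\ge\sum_k\mathsf E_x[u_{n-k-T}]\,\varphi Q^k(A)$. By Eq. (7),

$$\pi(A)-P^n(x,A)\le\sum_{k\ge0}\frac{t_k}\mu\,\mathsf E_x|1-\mu u_{n-k-T}|\le9r^{-1}e^{-rn}B(e^r)\,\mathsf E_x[e^{rT}].$$

The result follows from Eq. (11). □

We next see what can be said about resonant points without any reversibility.

**Theorem 2.3.** *If $0<r\le1/(20H)$ and $z$ is $r$-resonant, then*

$$\omega>\frac1{2N},\qquad\alpha\omega^2<4rG.\tag{13}$$

**Proof.** Let $y_n=\varphi Q^n(W)$, so that $\sum_ny_n=\mu\pi(W)\le\mu N$. Since $QW\le PW$, Eq. (9) gives

$$t_n\le y_n-y_{n+1}+G\,\mathsf P_\varphi[T=n+1].$$

Put $d_n=1-\operatorname{Re}z^n$. Then $d_n\ge0$, $d_0=0$ and $|d_{n+1}-d_n|\le\omega$. Multiplying the last display by $d_{n+1}/\mu$ and summing by parts, we find

$$1-\operatorname{Re}[zB(z)]\le\omega N+G\Delta.$$

By Eq. (12), $|B(z)|=\Delta/\omega<\frac14$ and $G\Delta<\frac1{10}$, so $\omega N>\frac12$. For the second inequality, note that

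$$2rG>\mu\Delta\ge\operatorname{Re}[1-F(z)]\ge\alpha d_1=\alpha\omega^2/2.\qquad\square$$

## 3. Inequalities for the reversibility coefficient

Let $\Gamma(dx,dy)=\pi(dx)P(x,dy)$, let $\Gamma'$ be its image under exchange of coordinates, and put $\bar\Gamma=(\Gamma+\Gamma')/2$. We can write $d\Gamma/d\bar\Gamma=1+\kappa$, where $\kappa(x,y)=-\kappa(y,x)\in[-1,1]$. The precise meaning of Eq. (4) is

$$a(P)=\int\sqrt{1-\kappa^2}\,d\bar\Gamma.$$

From now on $\mathsf E$ without a subscript, and the standard deviation $\operatorname{sd}$, refer to the stationary chain.

Reversibility enters our bounds only through the next result. Part (a) is an uncertainty relation of a kind familiar in stochastic thermodynamics (cf. Hasegawa and Van Vu, 2019). Part (b) adapts the derivation of a Poincaré inequality from a drift condition for reversible processes (Bakry et al., 2008; Taghvaei and Mehta, 2022). The point is that the failure of reversibility costs only the additive term $1-a$.

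**Theorem 3.1.** *Suppose that $a(P)\ge a\ge0$.*

(a) *If $Y=Y(X_0,X_1)$ is real, bounded and antisymmetric in its arguments, then*

$$a\,|\mathsf E[Y]|\le\sqrt{1-a^2}\,\operatorname{sd}(Y).\tag{14}$$

(b) *For any measurable $h:\mathsf X\to[0,1]$,*

$$(1-\lambda)\pi(h^2)\le1-a+\mathsf E[(h(X_1)-h(X_0))^2]+(b\wedge3)\,\pi(h^2\mathbb 1_C).\tag{15}$$

**Proof.** (a) By antisymmetry, $\mathsf E[Y]=\int Y\kappa\,d\bar\Gamma$ and $\mathsf E[Y^2]=\int Y^2d\bar\Gamma$. Jensen's inequality gives $\int\kappa^2d\bar\Gamma\le1-a^2$. Hence $(\mathsf E[Y])^2\le(1-a^2)\mathsf E[Y^2]$ by the Cauchy–Schwarz inequality, and this rearranges to Eq. (14).

(b) Put

$$\mathcal E(h)=\tfrac12\mathsf E[(h(X_1)-h(X_0))^2]=\pi(h^2)-\int h(x)h(y)\,d\bar\Gamma.$$

Symmetrising, and comparing arithmetic and geometric means, we have

$$\begin{aligned}\pi(h^2PV/V)&=\frac12\int\Big[h(x)^2\frac{V(y)}{V(x)}(1+\kappa)+h(y)^2\frac{V(x)}{V(y)}(1-\kappa)\Big]d\bar\Gamma\\&\ge\int h(x)h(y)\sqrt{1-\kappa^2}\,d\bar\Gamma\;\ge\;\pi(h^2)-\mathcal E(h)-(1-a).\end{aligned}$$

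The last step uses $0\le h\le1$. By Eq. (2), therefore,

$$(1-\lambda)\pi(h^2)\le1-a+\mathcal E(h)+b\,\pi(h^2\mathbb 1_C).\tag{16}$$

This proves Eq. (15) when $b\le3$. Otherwise apply Eq. (16) to $h\mathbb 1_{C^c}$, and use

$$\mathcal E(h\mathbb 1_{C^c})\le2\mathcal E(h)+2\mathcal E(h\mathbb 1_C)\le2\mathcal E(h)+2\pi(h^2\mathbb 1_C).$$

Adding $(1-\lambda)\pi(h^2\mathbb 1_C)$ to both sides gives Eq. (15). □

Eq. (15) has content only when $a>\lambda$, and this is the source of the threshold. With $h=1$ it gives $\pi(C)\ge(a-\lambda)/3$, which could be used in the bounds of Bednorz (2013) that involve $\pi(C)$. That route loses powers of $1-\lambda$: in Baxendale's example $\pi(C)$ is of order $1-\lambda$, yet the exponent is of order $(1-\lambda)^3$. We will instead choose $h$ to suit a given resonant point.

Some lower bounds on $a(P)$ are immediate. If $P\ge aP_0$ for a transition law $P_0$ which is reversible with respect to $\pi$, then $a(P)\ge a$. The next bound does not require $\pi$ to be known.

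**Theorem 3.2.** *Suppose that $\pi$ has a density with respect to a $\sigma$-finite measure $\psi$, and that for some $\tau\ge0$,*

$$\psi(dx)P(x,dy)\le e^{2\tau}\psi(dy)P(y,dx).$$

*Then $a(P)\ge1/\cosh\tau$.*

**Proof.** Exchanging $x$ and $y$ shows that $\psi(dx)P(x,dy)$ has a density $e^{2U_0}$ with respect to $\psi(dy)P(y,dx)$, where $U_0$ is antisymmetric and $|U_0|\le\tau$. Let $g=\frac12\log(d\pi/d\psi)$, which is finite $\pi$-a.e. Both marginals of $\Gamma$ equal $\pi$, so $\Gamma$ and $\Gamma'$ are equivalent and

$$d\Gamma/d\Gamma'=e^{2U},\qquad U(x,y)=U_0(x,y)+g(x)-g(y),\qquad\kappa=\tanh U.$$

Since $\mathsf E[e^{-2U}]=1$, the negative part of $g(X_0)-g(X_1)$ is integrable. If $g$ is truncated at $\pm k$, the positive and negative parts of this difference have equal means, by stationarity. By monotone convergence the same holds without truncation. Thus $U$ is integrable and $\mathsf E[U]=\mathsf E[U_0]$, so that

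$$\int|U|\tanh|U|\,d\bar\Gamma=\int U_0\tanh U\,d\bar\Gamma\le\tau\int\tanh|U|\,d\bar\Gamma.$$

By convexity, $\cosh\tau\ge\cosh U+(\tau-|U|)\sinh|U|$. Divide by $\cosh U=(1-\kappa^2)^{-1/2}$ and integrate to get $a(P)\cosh\tau\ge1$. □

**Example 1** (*Inexact acceptance probabilities*). Suppose that a Metropolis–Hastings algorithm with target $\psi$ is run with each acceptance probability wrong by a factor between $e^{-\tau}$ and $e^\tau$. Assume that the algorithm as run satisfies Eqs. (1) and (2), and that its own stationary law $\pi$ has a density with respect to $\psi$. Then $a(P)>\lambda$ whenever $\cosh\tau<1/\lambda$. For $\lambda$ near $1$ this allows $\tau$ up to about $\sqrt{2(1-\lambda)}$, whatever the values of $b$ and $\varepsilon$. For $\lambda=0.95$ it allows $\tau=0.32$.

## 4. Total variation bounds

Fix $z$ on the unit circle, and define

$$f(x)=\mathsf E_x[z^{T-1}],\qquad D=zf(X_1)-f(X_0).$$

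Note that $|f|\le1$. When $z$ is resonant, $f(X_n)$ behaves like a point rotating steadily near the unit circle, which is close to $1$ when the chain is in $C$. The following estimates make this precise.

**Theorem 4.1.** *We have*

$$\mathsf E\big|\mathsf E[D\mid X_0]\big|=\Delta,\qquad\mathsf E|D|^2\le2\Delta,\tag{17}$$

$$\pi(|1-f|^2\mathbb 1_C)\le2\Delta/\varepsilon,\tag{18}$$

$$1-\pi(|f|^2)\le2n\Delta+\mathsf P_\pi[T>n],\qquad n\ge0,\tag{19}$$

*and, for integers $k$ with $0<k\omega\le1$,*

$$|\pi(f^k)|\le2k\Delta/\omega.\tag{20}$$

**Proof.** Conditioning on the first step gives $f=s+zQf$. Since $F(z)=z\varphi(f)$, it follows that

$$\mathsf E[D\mid X_0]=-s(X_0)(1-F(z)).$$

This gives the first part of Eq. (17). By stationarity $\mathsf E|f(X_0)+D|^2=\mathsf E|f(X_0)|^2$, so $\mathsf E|D|^2=-2\operatorname{Re}\mathsf E[\overline{f(X_0)}D]\le2\Delta$.

Next, $f(x)$ is the mean of a variable which equals $1$ with probability $s(x)$ and $zf(y)$ with probability $Q(x,dy)$. Its variance is at least the contribution of the first outcome, so

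$$s|1-f|^2\le s+Q|f|^2-|f|^2=(I-Q)(1-|f|^2).\tag{21}$$

Also $\varphi(1-|f|^2)\le1-|F(z)|^2\le2\mu\Delta$. Integrating Eq. (21) and using $\pi(I-Q)=\varphi/\mu$ gives Eq. (18).

By Eq. (21), $\varphi Q^k(1-|f|^2)$ is non-increasing in $k$, and so is at most $2\mu\Delta$. It is also at most $t_k$. Using the first bound for $k<n$ and the second for $k\ge n$ in Eq. (7) gives Eq. (19).

Finally, $f(X_0)$ and $f(X_0)+D$ lie in the unit disc, so Taylor's theorem gives

$$\big|z^kf(X_1)^k-f(X_0)^k-kf(X_0)^{k-1}D\big|\le\tfrac12k(k-1)|D|^2.$$

Taking expectations and using Eq. (17), we get $|1-z^k|\,|\pi(f^k)|\le k^2\Delta$. If $k\omega\le1$ then

$$|1-z^k|=\omega|1+z+\dots+z^{k-1}|\ge\omega\big[k-\tfrac12k(k-1)\omega\big]\ge k\omega/2,$$

and Eq. (20) follows. □

We can now give the convergence bounds. Recall that $\eta=(a-\lambda)_+/(1-\lambda)$, and put

$$S=\frac{1+(b\wedge3)/\varepsilon}{1-\lambda},\qquad K_0=\frac{600H}{a^3}+\frac{4G}\alpha.$$

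Note that $S\ge2$, because $b\ge1-\lambda$.

**Theorem 4.2.** *Suppose that Eqs. (1) and (2) hold, that $\varphi(C)>0$ and that $a(P)\ge a$. Then for all $x$ and $n$,*

$$\|P^n(x,\cdot)-\pi\|\le12K\,V(x)^{1/(\ell K)}e^{-n/K},\tag{22}$$

*where we may take*

(a) $K=20H+16GN^2/\alpha$ *in all cases;*

(b) $K=K_0+144(a^{-2}-1)N^2$ *if $a>0$;*

(c) $K=K_0+54N/\eta^2+450S/(a^2\eta^3)$ *if $a>\lambda$.*

*If the chain is lazy, that is $P(x,\cdot)\ge\frac12\delta_x$ for all $x$, then* (b) *and* (c) *hold without the assumption $\varphi(C)>0$ and without the term $4G/\alpha$ in $K_0$.*

**Proof.** Put $r=1/K\le1/(20H)$. By Theorem 2.2, it is enough to derive a contradiction from the existence of an $r$-resonant point $z$.

(a) The two inequalities in Eq. (13) give $K<16GN^2/\alpha$, which is false.

The next three steps are common to (b) and (c), and use only $K\ge K_0$.

First we show that $|f|$ is close to $1$. Take $n=\lceil N+H\log(32/a^2)\rceil$. By Eq. (10), $\mathsf P_\pi[T>n]\le a^2/32$. Since $N+1\le H$, we have $n\le H[1+\log(32/a^2)]\le4.5H/a$, and so $2n\Delta\le18rH/a\le a^2/32$. Thus Eq. (19) gives

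$$1-\pi(|f|^2)\le a^2/16,\qquad\text{and hence}\qquad\operatorname{sd}(|f(X_0)|^2)\le a/4.\tag{23}$$

Secondly, $\omega\le1$. This follows from Eq. (13), since $4rG\le\alpha$. For a lazy chain it follows instead from

$$4r>\mathsf E|D|^2\ge\tfrac12\omega^2\pi(|f|^2)\ge\omega^2/4.$$

In either case $|\operatorname{Im}z|=\omega\sqrt{1-\omega^2/4}\ge\sqrt3\,\omega/2$.

Thirdly, we apply Eq. (14) to the antisymmetric variable

$$Y=\operatorname{Im}\big[\overline{f(X_0)}f(X_1)\big]=-|f(X_0)|^2\operatorname{Im}z+\operatorname{Im}\big[\bar z\,\overline{f(X_0)}D\big].$$

By Eqs. (17) and (23),

$$|\mathsf E[Y]|\ge\tfrac{15}{16}|\operatorname{Im}z|-\Delta,\qquad\operatorname{sd}(Y)\le\tfrac a4|\operatorname{Im}z|+\sqrt{2\Delta}.$$

Hence $a\big(\frac{11}{16}|\operatorname{Im}z|-\Delta\big)\le\sqrt{2(1-a^2)\Delta}$. Since $\Delta<\omega/4$ and $\frac{11\sqrt3}{32}-\frac14>\frac13$, we obtain

$$\omega^2\le18(a^{-2}-1)\Delta.\tag{24}$$

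(b) Substituting $\omega>1/(2N)$ and $\Delta<2r$ in Eq. (24) gives $K<144(a^{-2}-1)N^2$, which is false.

(c) Let $m=\lceil4/\eta\rceil\le5/\eta$. By Eq. (24) we have $m^2\omega^2\le900r/(a^2\eta^2)$, which is at most $1$ since $S\ge2$. So Eq. (20) holds for $1\le k\le m$. We will apply Eq. (15) to

$$h=\min\{1,\;m|1-f|/3\}.$$

To bound $\pi(h^2)$ from below, consider the Fejér polynomial

$$\Phi(w)=1+2\sum_{k=1}^{m-1}(1-k/m)\operatorname{Re}w^k.$$

It is harmonic and non-negative on the unit circle, and hence non-negative on the disc. Since $\Phi(1)=m$ and $2\sum_{k<m}k(1-k/m)\le m^2/3$, we also have $\Phi(w)\ge m-m^2|1-w|/3$ on the disc. Thus $1-h\le\Phi(f)/m$. By Eqs. (20) and (13),

$$1-\pi(h^2)\le2\pi(1-h)\le\frac2m\Big(1+\frac{2m^2\Delta}{3\omega}\Big)\le\frac\eta2+\frac83mN\Delta.\tag{25}$$

For an upper bound, note that $|f(X_1)-f(X_0)|\le|D|+\omega$. By Eqs. (17) and (24),

$$\mathsf E|f(X_1)-f(X_0)|^2\le2\Delta\big(a+3\sqrt{1-a^2}\big)^2/a^2\le20\Delta/a^2.$$

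Now $h$ is an $(m/3)$-Lipschitz function of $f$, and $h\le m|1-f|/3$. Dividing Eq. (15) by $1-\lambda$ and using Eq. (18), we get

$$\pi(h^2)\le1-\eta+\frac{20m^2S\Delta}{9a^2}.\tag{26}$$

Add Eqs. (25) and (26), and use $\Delta<2/K$ and $m\le5/\eta$. This gives

$$K<\frac{160N}{3\eta^2}+\frac{2000S}{9a^2\eta^3},$$

which is false. □

Part (a) is a cubic bound of the kind given by Baxendale (2005), and is included for completeness.

Eq. (24) says that a persistent oscillation requires irreversibility. Oberreiter et al. (2022) conjectured a related inequality between eigenvalues and entropy production. It fails in general (Shiraishi, 2026), but holds with a factor measuring how uniform the modulus of the eigenfunction is (Gu, 2026). In our argument regeneration supplies that uniformity, through Eq. (23).

To interpret part (c), note that $S\le7H$. Indeed $1/(1-\lambda)\le1+1/\ell\le H$, and

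$$\frac{b\wedge1}{1-\lambda}\le\frac2\ell\log(1+b/\lambda).$$

For $\lambda\ge\frac12$ the last inequality follows from $\ell\le2(1-\lambda)\log2$, and for $\lambda<\frac12$ it follows from $1+b/\lambda\ge1/\lambda$. So in case (c),

$$K\le\frac{4000H}{(a\eta)^3}+\frac{4G}\alpha.$$

In particular, a lazy chain with $a(P)\ge(1+\lambda)/2$ has $\gamma(P)\ge c/H$ for an absolute constant $c>0$, for all values of $\lambda$, $b$ and $\varepsilon$.

## 5. Worst-case rates

We now show that the dependence of Theorem 4.2 on $a$, $\lambda$ and $b$ cannot be improved in the range (5). The chains we use are a variant of the zero-modified walks in Example 1 of Roberts and Tweedie (1999). The case $p=0$ is essentially Baxendale's example.

**Example 2** (*A reflecting walk with one long jump*). Let $p+q=1$ with $0\le p<q$, and write

$$v=q-p,\qquad a_0=2\sqrt{pq},\qquad\text{so that}\quad v^2+a_0^2=1.$$

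Take an integer $j\ge2$ and a real number $k\ge4/v$. On $\mathbb Z_+$, let $P(x,x+1)=p$ for $x\ge0$ and $P(x,x-1)=q$ for $x\ge1$, and let

$$P(0,j)=q/k,\qquad P(0,0)=q(1-1/k).$$

**Theorem 5.1.** *The chain of Example 2 has the following properties.*

(a) *Eq. (1) holds with $C=\{0\}$, $\varphi=\delta_0$ and any $\varepsilon\le\frac12$. Let $\lambda\in(0,1)$ satisfy $\lambda\ge a_0$, and define $g$ by $\tanh g=(1-\lambda^2)/v$. Then Eq. (2) holds with $V(x)=e^{gx}$ and any $b\ge e^{gj}$, and*

$$\frac{1-\lambda}v\le g\le\frac{2(1-\lambda)}{\lambda v}.\tag{27}$$

(b) *The reversibility coefficient satisfies*

$$1-a(P)\le(1-a_0)\,\frac{j+2/v}{j+k}.\tag{28}$$

(c) *There are absolute constants $c_0\in(0,1)$ and $c_1$ such that, if $k\le c_0j$, then*

$$\gamma(P)\le c_1\Big(\frac{a_0^2}{j^2}+\frac{vk^2}{j^3}\Big).\tag{29}$$

**Proof.** (a) We have $P(0,0)\ge\frac12(1+v)(1-v/4)\ge\frac12$. Since $v^2\ge1-\lambda^2$, we have $\tanh^2g\le1-\lambda^2$, and so $\cosh g\le1/\lambda$. For $x\ge1$,

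$$PV(x)/V(x)=\cosh g-v\sinh g=\lambda^2\cosh g\le\lambda,$$

while $PV(0)\le e^{gj}$. Eq. (27) follows from $\tanh g\le g\le\sinh g$.

(b) Put $c=\pi(0)q/k$. Balancing the flow across the cut between $x-1$ and $x$ gives

$$q\pi(x)-p\pi(x-1)=c\,\mathbb 1\{x\le j\},\qquad x\ge1.$$

Summing over $x$ shows that $c=v/(j+k)$. Since $\pi(0)\ge c/v$, induction gives $\pi(x)\ge c/v$ for $0\le x\le j$. Now

$$1-a(P)=\sum_{x<y}\Big(\sqrt{\pi(x)P(x,y)}-\sqrt{\pi(y)P(y,x)}\Big)^2.$$

The pair $\{0,j\}$ contributes $c$. For $1\le x\le j$ the pair $\{x-1,x\}$ contributes

$$\frac{c^2}{\big(\sqrt{q\pi(x)}+\sqrt{p\pi(x-1)}\big)^2}\le\frac{cv}{1+a_0}=\frac{1-a_0}{j+k}.$$

All other pairs contribute zero. Since $v\le2(1-a_0)/v$, Eq. (28) follows.

(c) We look for an eigenfunction $e_w(x)=e^{wx}$ with eigenvalue $\zeta(w)=\cosh w-v\sinh w$. The eigenvalue equation holds automatically for $x\ge1$, and at $x=0$ it reads

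$$e^{jw}=1-k(1-e^{-w}).\tag{30}$$

Let $\theta$ be the least positive number with $e^{i(j+k)\theta}=1$, and consider the disc $|w-i\theta|\le1/(j+k)$. On it $|w|\le8/j\le2c_0v$ and $k|w|\le8c_0$. For $c_0$ small, the function

$$R(w)=kw+\log[1-k(1-e^{-w})]$$

is therefore analytic on the disc and is $O(k^2/j^2)$, with an absolute constant. In particular we may assume that $|R|<1$ there. By Rouché's theorem, the equation $(j+k)(w-i\theta)=R(w)$ has a root $w$ in the disc. This root solves Eq. (30), and $|w-i\theta|=O(k^2/j^3)$.

We have $|\zeta(i\theta)|^2=1-a_0^2\sin^2\theta$, and $\zeta'=O(v)$ on the disc. Hence $\zeta=\zeta(w)$ satisfies

$$|\zeta|\ge1-O\big(a_0^2/j^2+vk^2/j^3\big),$$

and the right side exceeds $\frac12$ if $c_0$ is small. Also $\zeta\ne1$, because $\zeta=1$ would force $e^w$ to be real, whereas $0<\operatorname{Im}w<1$.

It remains to pass to total variation. For $c_0\le\frac14$ we have $|e_w|^2\le e_v$. Since $\cosh v-v\sinh v<1$, the function $e_v$ satisfies a drift condition of the form (2). Thus $\pi(e_v)$ and $\sup_nP^ne_v(0)$ are finite. As $\zeta\ne1$ we have $\pi(e_w)=0$, and the Cauchy–Schwarz inequality gives

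$$|\zeta|^{2n}=|P^ne_w(0)-\pi(e_w)|^2\le2\|P^n(0,\cdot)-\pi\|\,\big[P^ne_v(0)+\pi(e_v)\big].$$

So $\gamma(P)\le-2\log|\zeta|$, which proves Eq. (29). □

Combining this with Theorem 4.2 gives our main result.

**Theorem 5.2.** *Fix $0<\varepsilon\le\frac12$ and $0<\lambda_0<1$. Let $\lambda_0\le\lambda<1$, $b\ge3/(1-\lambda)$ and $0\le a\le1$. Put $L=(\log b)/(1-\lambda)$, $\eta=(a-\lambda)_+/(1-\lambda)$ and $a_0=a\wedge\lambda$. Then*

$$\gamma^*(\lambda,b,\varepsilon,a)\asymp\Theta:=\frac{\eta^2}L+\frac{a_0^2}{(1-a_0^2)L^2}+\frac1{L^3},$$

*with constants depending only on $\varepsilon$ and $\lambda_0$.*

**Proof.** Put $v=\sqrt{1-a_0^2}$. Then $v^2L\ge\log b\ge1$. Also $1-\lambda\le\ell\le(1-\lambda)/\lambda_0$.

(i) *Every chain in the class has $\gamma(P)\gtrsim\Theta$.* Here $\alpha=\varepsilon$, $H\lesssim L$ and $S\lesssim1/(1-\lambda)$. We treat the three terms of $\Theta$ in reverse order. Theorem 4.2(a) gives $\gamma(P)\gtrsim L^{-3}$.

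If $a_0<1/(2L)$, the second term is smaller than the third. If $a_0\ge1/(2L)$ then $1/a_0\le3v^2L$, as one sees by taking $a_0\ge\frac12$ and $a_0<\frac12$ separately. Theorem 4.2(b), with $a_0$ in place of $a$, then applies with

$$K\lesssim L/a_0^3+v^2L^2/a_0^2\lesssim v^2L^2/a_0^2.$$

For the first term we may assume $a>\lambda$, so that $a_0=\lambda\ge\lambda_0$. If $\eta<1/\log b$, then $\eta^2/L\le1/[(1-\lambda)L^2]$, which is at most a constant multiple of the second term. If $\eta\ge1/\log b$, then $S/\eta^3\lesssim L/\eta^2$, and Theorem 4.2(c) applies with $K\lesssim L/\eta^2$.

(ii) *Some chain in the class has $\gamma(P)\lesssim\Theta$.* Since $v^{-4}=1+a_0^2(1+v^2)/v^4$ and $v^2L\ge1$, we have

$$\frac1{v^4L^3}\le2\Theta.\tag{31}$$

Choose $p<q$ with $2\sqrt{pq}=a_0$, take $g$ as in Theorem 5.1(a), and set

$$j=\lfloor(\log b)/g\rfloor,\qquad k=2\eta j+4/v.$$

By Eq. (27), $\lambda_0vL/2\le(\log b)/g\le vL$.

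Suppose first that $k\le c_0j$. Then $\eta\le\frac12$, $j\ge4$ and $j\asymp vL$. The chain of Example 2 satisfies Eqs. (1) and (2), with $\varphi(C)=1$ and $V=1$ on $C$. Moreover

$$(1-\eta)(j+k)\ge j-\eta j+k/2=j+2/v,$$

so Eq. (28) gives $1-a(P)\le(1-\eta)(1-a_0)=1-a$. The chain is therefore in the class. By Eqs. (29) and (31),

$$\gamma(P)\lesssim\frac{a_0^2}{v^2L^2}+\frac{\eta^2}L+\frac1{v^4L^3}\lesssim\Theta.$$

Suppose instead that $k>c_0j$. Then either $\eta>c_0/4$, or $j\le8/(c_0v)$ and hence $v^2L\lesssim1$. In both cases $\Theta\gtrsim1/L$, using Eq. (31) in the second. It is now enough to use the chain of Qin and Hobert (2021, Theorem 5), which we recall.

Its states are $0,\dots,m$, where $m=1+\lfloor(\log b)/\ell\rfloor$. State $0$ is absorbing, and each $x\ge2$ moves to $x-1$. State $1$ moves to $0$ with probability $\varepsilon$, and to $m$ otherwise. Eqs. (1) and (2) hold with $C=\{0,1\}$, $\varphi=\delta_0$, $V(0)=1$ and $V(x)=\lambda^{1-x}$ for $x\ge1$. Since $\pi=\delta_0$ we have $a(P)=1$, and

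$$\gamma(P)=-m^{-1}\log(1-\varepsilon)\lesssim1/L.\qquad\square$$

Table 1 records what Theorem 5.2 gives when only $b$ varies.

*Table 1. Orders as $b\to\infty$, for fixed $\lambda$, $a$ and $\varepsilon\le\frac12$*

| | $a=0$ | $0<a\le\lambda$ | $\lambda<a\le1$ |
|---|---|---|---|
| $\log\beta_{RT}$ | $1/\log b$ | $1/\log b$ | $1/\log b$ |
| $\gamma^*$ | $1/\log^3b$ | $1/\log^2b$ | $1/\log b$ |

For fixed $\lambda$, the first term of Eq. (6) overtakes the second when $a-\lambda$ is of order $(\log b)^{-1/2}$. At the threshold $a=\lambda$, the slow chain in the proof has $\lambda=\sqrt{4pq}$ and $V(x)=(q/p)^{x/2}$. These are the optimal drift rate and drift function for the reflecting walk, and they are the ones used in the examples of Roberts and Tweedie (1999).

We have not optimised the constants in Theorem 4.2, and for moderate parameter values they will not compete with the numerical bounds available under exact reversibility or a bivariate drift condition. Theorem 5.2 determines $\gamma^*$ only up to factors depending on $\varepsilon$ and $\lambda_0$. Its order as $\varepsilon\to0$, and for $b<3/(1-\lambda)$, is not settled here.
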